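\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{The optimal deterministic online ratio\\ for ``big'' two-bar charts packing is 3/2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Two-Bar Charts Packing Problem (2-BCPP) when the charts arrive one at a time and cannot be moved once placed. A chart is big if one of its bars is higher than 1/2. Erzin et al.\ gave an offline 3/2-approximation for big charts, where the length of a packing is the number of its non-empty cells. We prove that no deterministic online algorithm has an asymptotic ratio below 3/2, even for big non-increasing charts. The bound is tight: for every $\varepsilon>0$, we give a deterministic online algorithm with asymptotic ratio $3/2+\varepsilon$ for all big charts. If the cost is instead the number of the last non-empty cell, the optimal deterministic ratio is exactly 2, both for big and for arbitrary charts. We also prove lower bounds for randomized algorithms, including $301/183>1.644$ for the length of a packing of arbitrary charts.
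\end{abstract}

\section{Introduction}
Bar charts packing models the choice of start dates for projects that share an annual production limit \cite{Big}. If the projects are proposed one after another, a start date may have to be fixed before the later projects are known. We ask which approximation guarantees survive this restriction.

A two-bar chart (2-BC, or simply chart) is an ordered pair of unit-length bars. The two bars must go, in this order, into consecutive cells of a unit-height strip. The 2-BCPP asks for a packing of $n$ charts into as few cells as possible. We denote this minimum by $\OPT$.

Erzin, Melidi, Nazarenko, and Plotnikov packed arbitrary charts into at most $2\cdot\OPT+1$ cells \cite{First}. For big charts, which have a bar higher than 1/2, they obtained the ratio 3/2 by a sequence of matchings \cite{Big}. Erzin and Shenmaier lowered this ratio to 16/11 \cite{ES}. Erzin, Kononov, Melidi, and Nazarenko then reached $4/3\cdot\OPT+2/3$ for big charts and $\OPT+1$ for big non-increasing charts, and showed that the problem with big charts is strongly NP-hard \cite{EKMN}. All these algorithms need the whole input in advance. We know of no earlier work on the online 2-BCPP.

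For the online Bin Packing Problem (BPP), Yao proved a lower bound of 3/2 on the asymptotic ratio \cite{Yao}, and van Vliet raised the bound to 1.5401 \cite{Vliet}. Balogh et al.\ showed that the optimal ratio lies between 1.54278 and 1.57829 \cite{BLower,BUpper}. Another related problem is online sorting \cite{Aamand,Abrahamsen}, in which numbers are placed irrevocably in an array so as to minimize the total difference between neighbors.

We determine the optimal deterministic online ratio for big charts. It equals 3/2, so the ratio of \cite{Big} can be approached online, while the later improvements cannot. Table~\ref{tab} lists our bounds. It also covers the makespan, the number of the last non-empty cell, which is equivalent to the length offline but not online.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Algorithms & Charts & Length & Makespan\\
\hline
deterministic & big & $\mathbf{3/2}$ & $\mathbf{2}$\\
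deterministic & arbitrary & $[301/183,\ 2]$ & $\mathbf{2}$\\
randomized & big & $[4/3,\ 3/2]$ & $[3/2,\ 2]$\\
randomized & arbitrary & $[301/183,\ 2]$ & $[301/183,\ 2]$\\
\hline
\end{tabular}
\caption{The optimal asymptotic online ratio, or an interval containing it.}
\label{tab}
\end{table}

Section 2 defines the online problem. Section 3 contains the lower bounds. Section 4 presents the algorithm $U_k$, which shows that the bound 3/2 is tight for big charts. Section 5 presents the algorithm $F$, which does the same for the bound 2 on the makespan. Section 6 lists the remaining questions.

\section{Formulation of the problem}
The cells of the strip are numbered $1,2,\ldots$. The input is a sequence of $n$ charts $(a_i,b_i)$, where $a_i,b_i\in(0,1]$ are the heights of the first and second bars.

\begin{definition}
A bar is \emph{big} if its height exceeds 1/2. A chart is \emph{big} if it has a big bar, and \emph{non-increasing} if $a_i\ge b_i$.
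\end{definition}

\begin{definition}
A \emph{packing} gives each chart $i$ a \emph{position} $p(i)\in\{1,2,\ldots\}$. The bars of the chart go into the cells $p(i)$ and $p(i)+1$. The \emph{load} of a cell, which is the total height of its bars, must be at most 1.
\end{definition}

\begin{definition}
The \emph{length} $L$ of a packing is the number of non-empty cells, as in \cite{Big}. Its \emph{makespan} is $C=\max_i p(i)+1$.
\end{definition}

Always $L\le C$. Offline, the empty cells can be deleted, so both costs have the same minimum $\OPT$.

\begin{definition}
An \emph{online} algorithm fixes $p(i)$ knowing only the charts $1,\ldots,i$. It has \emph{(asymptotic) ratio} $\rho$ on a class of inputs if its cost on this class is at most $\rho\cdot\OPT$ plus a constant. For a randomized algorithm, we take the expected cost on a sequence fixed in advance. The \emph{optimal ratio} is the infimum of the attainable $\rho$.
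\end{definition}

Following \cite{Big}, two charts at consecutive positions form a \emph{1-union}, and two charts at the same position form a \emph{2-union}. Our lower bounds do not restrict the running time.

\section{Lower bounds}
We first use charts $(1-v,v)$ with $0<v<1/2$. They are big and non-increasing, so they take distinct positions. If $A$ pairs of them are at consecutive positions, then
\begin{equation}\label{eq:adj}
L=2n-A.
\end{equation}
The chart $(1-v,v)$ can be directly followed by $(1-v',v')$ if and only if $v\le v'$. Sorting by $v$ gives $A=n-1$, so $\OPT=n+1$.

We generate the values by bisection, a device known from lower bounds for online bin packing \cite{Babel,BLower}. Keep an open interval, initially $(0,1/2)$, and let the next $v$ be its midpoint. After the chart has been placed, declare it \emph{low} and keep the upper half of the interval, or declare it \emph{high} and keep the lower half. All heights then have at most $n+1$ binary digits. Every later value is greater than that of a low chart and smaller than that of a high chart, which gives the following.

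\begin{property}\label{p:close}
A low chart at position $p$ \emph{closes} the position $p-1$: no later chart can take it. A high chart at position $p$ closes the position $p+1$.
\end{property}

\begin{theorem}\label{t:det}
For every deterministic online algorithm and every $n$, there is a sequence of $n$ big non-increasing charts with $\OPT=n+1$ on which $L\ge 3n/2$. There is also such a sequence on which $C\ge 2n$.
\end{theorem}
\begin{proof}
For the length, declare a chart placed at $p$ high if the position $p-1$ is already taken, and low otherwise. A low chart never has a left neighbor. A high chart at $p$ gets no right neighbor later. It has no earlier right neighbor either, since that neighbor would have been declared low and would have closed $p$. Thus every chart has at most one neighbor. So $A\le n/2$, and (\ref{eq:adj}) gives $L\ge 3n/2$.

For the makespan, declare a chart high if its position is odd, and low if it is even. The first chart placed in a pair of positions $\{2j-1,2j\}$ closes the other position of the pair. Hence some position is at least $2n-1$, and $C\ge 2n$.
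\end{proof}

\begin{theorem}\label{t:rand}
For every randomized online algorithm and every $n$, there is a sequence of $n$ big non-increasing charts with $\OPT=n+1$ on which $\mathbb{E}L\ge 4n/3$. There is also such a sequence on which $\mathbb{E}C\ge 3n/2$.
\end{theorem}
\begin{proof}
Declare the charts low or high by independent fair coins. The sequence then does not depend on the algorithm, so it suffices to bound the average cost over the coins. The coin of a chart is independent of everything up to and including the placement of this chart.

Suppose that chart $i$ has $j_i$ neighbors when it is placed, so that $A=\sum_i j_i$. It closes each of its other $2-j_i$ neighboring positions with probability 1/2. Hence it gets at most $(2-j_i)/2$ later neighbors in expectation. The total number of later neighbors also equals $A$. Therefore $\mathbb{E}A\le n-\mathbb{E}A/2$, and (\ref{eq:adj}) gives $\mathbb{E}L\ge 4n/3$.

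For the makespan, we count gaps, as is done for online sorting in \cite{Abrahamsen}. A position is \emph{free} if it is neither taken nor closed, and a \emph{gap} is a maximal interval of free positions. Let $G$ be the number of gaps, and $D$ the number of positions that were free when they were closed. Every chart is placed in a gap, in one of three ways.
\begin{itemize}
\item Strictly inside the gap. Then $D$ grows by 1, and $G$ grows by at most 1.
\item At an end of a gap with at least two positions. Then $D$ grows by 1 with probability 1/2, and $G$ does not grow.
\item In a gap with one position. Then $G$ falls by 1.
\end{itemize}
In each case, $D-G/2$ grows by at least 1/2 in expectation. Initially $G=1$, and always $G\ge1$, so at the end $\mathbb{E}D\ge n/2$. The positions counted by $D$ are never taken and do not exceed $C$. Thus $C\ge n+D$.
\end{proof}

For arbitrary charts, we start from the classical BPP lists and a weighting argument for them \cite{Yao,Vliet,BLower}. We append one more list, which penalizes an algorithm for keeping its non-empty cells together.

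\begin{theorem}\label{t:arb}
For arbitrary charts, every deterministic or randomized online algorithm has ratio at least $301/183$ for the length, and hence for the makespan.
\end{theorem}
\begin{proof}
Let $\delta=10^{-5}$, and let $m$ be a multiple of 42. Five lists arrive in turn, each consisting of $m$ copies of one of the charts
$$
\left(\tfrac1{43}+\delta,\delta\right),\quad
\left(\tfrac17+\delta,\delta\right),\quad
\left(\tfrac13+\delta,\delta\right),\quad
\left(\tfrac12+\delta,\delta\right),\quad
(1-4\delta,5\delta).
$$
The input may stop after any list. The optima of the five inputs are at most
\begin{equation}\label{eq:opts}
m/42+1,\quad m/6+1,\quad m/2+1,\quad m+1,\quad 2m+1.
\end{equation}
For the first four bounds, put 42, 6, 2, or 1 charts of every list present at each of the positions $1,2,\ldots$. For the last bound, put one chart of each of the lists 1--4 at every odd position up to $2m-1$, and one chart of list 5 at every even position up to $2m$.

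Let $L_i$ be the length of the algorithm's packing after list $i$. For $i\le4$, let $A_i\le L_i$ be the number of cells that contain a first bar at that moment. Give the first bars of the lists 1--4 the weights $1,6,12,12$. Each weight is less than 43 times the height, so a cell has weight at most 42. In the lists 2--4, each weight is a multiple of 6 and is less than 42 times the height. So a cell without first bars of list 1 has weight at most 36. A cell whose first bars come only from the lists 3 and 4 has weight at most 24, and only from list 4, at most 12. Hence
\begin{align*}
31m&\le 42A_1+36(A_2-A_1)+24(A_3-A_2)+12(A_4-A_3)\\
&=6A_1+12A_2+12A_3+12A_4.
\end{align*}

Let the cells counted by $A_4$ form $g$ maximal intervals. Each interval is followed by a cell with a second bar, so $L_4=A_4+g$. The charts of list 5 occupy $2m$ distinct cells. Their first bars lie outside the intervals, so their second bars can enter an interval only at its first cell. Thus $L_5\ge A_4+2m-g$ and $L_4+L_5\ge 2A_4+2m$. It follows that
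$$
6L_1+12L_2+12L_3+6L_4+6L_5\ge 43m
$$
for every outcome of the algorithm's random choices. The same combination of the bounds (\ref{eq:opts}) equals $183m/7+42$. Taking expectations and letting $m\to\infty$ proves the theorem.
\end{proof}

Since $301/183>1.57829$, the online 2-BCPP has a strictly larger optimal ratio than the online BPP.

\section{Algorithm $U_k$}
In this section, all charts are big and the cost is the length.

\begin{definition}
A chart is \emph{falling} if only its first bar is big, \emph{rising} if only its second bar is big, and \emph{double} if both are big. We call falling and rising the two \emph{types}. For a chart $x$ of either type, $s(x)$ is the height of its smaller bar, and $c(x)$ is 1 minus the height of its big bar. The chart is \emph{heavy} if $s(x)>c(x)$. Otherwise it is \emph{light}, and its \emph{interval} is $[s(x),c(x)]$.
\end{definition}

\begin{property}\label{p:union}
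A chart $x$ can be directly followed by a chart $y$:
\begin{itemize}
\item if both are falling, exactly when $s(x)\le c(y)$;
\item if both are rising, exactly when $s(y)\le c(x)$;
\item if $x$ is falling and $y$ is rising, always;
\item if $x$ is rising and $y$ is falling, never.
\end{itemize}
Two big charts $x,y$ can form a 2-union exactly when they have opposite types, $s(x)\le c(y)$, and $s(y)\le c(x)$. We then call them \emph{partners}.
\end{property}

In particular, two light charts of one type whose intervals intersect can follow each other in either order. A \emph{row} is a sequence of falling and rising charts in which every chart can be directly followed by the next. A row of $r$ charts fits in $r+1$ cells.

The algorithm builds rows by adding charts at their ends. It never forms a 2-union, although the optimal packing may have many. To compensate, it recognizes partners of earlier charts and packs them separately into long rows. We describe two procedures and then combine them.

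Fix an integer $k\ge3$, put $T=k^{3k+6}$, and divide the input into \emph{epochs} $1,2,\ldots$ of $T$ consecutive charts. The last epoch may be shorter.

\paragraph{Lanes.}
The first procedure groups light charts of one type and one epoch into \emph{lanes}. The \emph{kernel} of a lane is the intersection of the intervals of its charts. A new chart joins the oldest lane whose kernel meets its interval. If there is no such lane, it opens a new one.

\begin{lemma}\label{l:lanes}
Suppose that this procedure ends with $m$ lanes. In all but at most $m/k$ lanes, one can choose a chart, called the \emph{representative}, so that the representatives split into $2k$ classes with pairwise disjoint intervals in each class.
\end{lemma}
\begin{proof}
Kernels only shrink, so the interval of a chart misses the final kernels of all lanes older than its own. In particular, the final kernels are disjoint. Number them from left to right as $J_1,\ldots,J_m$. Lane $i$ has a chart $u_i$ whose interval has the same left endpoint as $J_i$, and a chart $v_i$ whose interval has the same right endpoint.

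Call $i$ \emph{bad} if $k<i\le m-k$, the interval of $u_i$ meets $J_{i+k}$, and the interval of $v_i$ meets $J_{i-k}$. These two intervals then together meet all of $J_{i-k},\ldots,J_{i+k}$, so lane $i$ is the oldest of those lanes. Hence bad indices differ by more than $k$, and there are at most $m/k$ of them.

If $i$ is not bad, one of $u_i,v_i$ has its interval strictly to the right of $J_{i-k}$ and strictly to the left of $J_{i+k}$, where a missing kernel imposes no condition. Choose this chart. Representatives whose indices differ by at least $2k$ have disjoint intervals, so the residues modulo $2k$ give the classes.
\end{proof}

A heavy chart forms a lane by itself and is its representative. The heavy representatives of one type and one epoch form one more class. Thus an epoch has at most $4k+2\le k^3$ classes.

\paragraph{Auxiliary rows.}
Number the representatives of a class as $y_0,\ldots,y_{m-1}$ in non-decreasing order of $c$. In both light and heavy classes, $i<j$ implies $c(y_i)<s(y_j)$. If $x$ is a partner of $y_i$ and $x'$ is a partner of $y_j$, then $x$ and $x'$ have the same type, and
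\begin{equation}\label{eq:order}
s(x)\le c(y_i)<s(y_j)\le c(x').
\end{equation}

\begin{lemma}\label{l:aux}
Suppose that $q$ charts arrive online, each assigned on arrival to one of its partners among $y_0,\ldots,y_{m-1}$, with at most $k$ charts per representative. They can be packed online into at most $(q+m)/k+k^{3k+2}$ rows.
\end{lemma}
\begin{proof}
Give a chart assigned to $y_i$ the label $i$. By (\ref{eq:order}), falling charts with increasing labels form a row, and so do rising charts with decreasing labels. Put $h=k^3$. An \emph{$r$-range} is a set of labels $\{uh^r,\ldots,(u+1)h^r-1\}$, where $u\ge0$ is an integer. We keep rows of at most $k$ charts, such that the labels in a row of $r$ charts lie in one $(r-1)$-range.

When a chart with label $i$ arrives, call a row of $r<k$ charts \emph{suitable} if its $(r-1)$-range does not contain $i$ but lies in the $r$-range containing $i$. Then $i$ is either smaller or larger than all labels of the row, so the chart can be added at one end. Add it to a longest suitable row. If no row is suitable, start a new one.

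Fix $1\le r<k$. Whenever a new chart produces a row of $r$ charts, no row of $r$ charts was suitable for it. By induction, all rows of exactly $r$ charts within one $r$-range therefore lie in the same $(r-1)$-range. There are at most $kh^{r-1}$ of them. At most $m/h^r+1$ of the $r$-ranges contain labels. So the number of rows with fewer than $k$ charts is at most
$$
\sum_{r=1}^{k-1}\left(\frac{m}{h^r}+1\right)kh^{r-1}\le\frac{k^2m}{h}+k^2h^k=\frac mk+k^{3k+2}.
$$
At most $q/k$ rows have $k$ charts.
\end{proof}

\paragraph{The algorithm.}
Besides the auxiliary rows of Lemma~\ref{l:aux}, the algorithm $U_k$ builds rows called \emph{blocks}, which consist of lanes. A block is \emph{available} if it has received no chart in the current epoch. A double chart gets two cells of its own. Any other chart $x$ is handled by the first applicable rule.
\begin{enumerate}
\item If $x$ is a partner of a representative from an earlier epoch that has fewer than $k$ assigned charts, assign $x$ to it and pack $x$ by Lemma~\ref{l:aux}. Such a chart belongs to no lane.
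\item If $x$ is light and joins an existing lane of its type and epoch, put it next to the previous chart of this lane.
\item If some available block has at least two lanes and contains only charts of the type opposite to that of $x$, add $x$ to it: on the right if $x$ is rising, and on the left if it is falling.
\item If $x$ can be added at an end of an available block, add it there.
\item Start a new block with $x$.
\end{enumerate}
Under rules 3--5, the chart opens a lane. The lane continues at the end of the block where it was opened. Under rule 5, it continues to the right if it is falling and to the left if it is rising. The block is unavailable for the rest of the epoch, so no other lane interferes. The intervals in a lane intersect, so rule 2 is feasible. At the end of each epoch, the algorithm chooses the representatives and their classes. For the analysis, we also choose them in the last epoch.

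To place the rows in the strip, start each row in the two middle cells of an unused segment of $2k+2$ cells. If an end of a row has no room for the next chart, put this chart in the middle of another unused segment of $2k+2$ cells, and continue that end from there. The rules still treat the row as one sequence. Each such break costs one extra cell and follows $k$ ordinary extensions of that end. Hence there are at most $n/k$ breaks.

No assigned chart is a representative, and charts are assigned only to the classes of complete epochs. By Lemma~\ref{l:aux}, the number of auxiliary rows is at most $n/k+(n/T)k^3k^{3k+2}=2n/k$. If there are $d$ double charts and $N$ blocks, then
\begin{equation}\label{eq:len}
L\le n+d+N+3n/k.
\end{equation}

\paragraph{Analysis.}
Fix an optimal packing. Its $n+d$ big bars lie in distinct cells, so
\begin{equation}\label{eq:opt}
\OPT=n+d+e,
\end{equation}
where $e$ is the number of non-empty cells without a big bar. Its 2-unions are pairwise disjoint. We say that a falling or rising chart $x$ \emph{crosses} a number $\tau$ if $s(x)<\tau\le c(x)$.

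\begin{lemma}\label{l:opt}
For a number $\tau$, let $H$ be the set of falling charts with $c<\tau\le s$. Let $Z$ consist of all charts crossing $\tau$, together with one chart from each 2-union of the optimal packing in which both charts have $s\ge\tau$. Then all charts of $Z$ have $c\ge\tau$, and
$$
|H|-|Z|\le d+e.
$$
\end{lemma}
\begin{proof}
The first claim follows from Property~\ref{p:union}. Among the falling charts, let $f_s$ have $s\ge\tau$, let $f_c$ have $c\ge\tau$, and let $f$ cross $\tau$. Then $f_s-f_c=|H|-f$.

The second bars of the falling charts $x$ with $s(x)\ge\tau$ lie in $f_s$ distinct cells of the optimal packing. At most $e$ of these cells have no big bar. At most $d+f_c$ have a big first bar, since that bar belongs to a double chart or to a falling chart with $c\ge\tau$. Each remaining cell has a big second bar of a chart $y$. Then $x$ and $y$ form a 2-union, $y$ is rising, and $c(y)\ge\tau$. Either $y$ crosses $\tau$, or both charts have $s\ge\tau$. In both cases, this 2-union contains a member of $Z$ that is not a falling chart crossing $\tau$. Thus $f_s\le e+d+f_c+|Z|-f$.
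\end{proof}

Call a block \emph{single} if it consists of one lane. A single block either consists of light charts or is one heavy chart.

\begin{lemma}\label{l:single}
At any moment, all light single blocks come from one epoch. If $z$ is a heavy single block with the smallest value of $s$, then every heavy single block $y$ from another epoch has the type of $z$ and satisfies $c(y)<s(z)\le s(y)$.
\end{lemma}
\begin{proof}
Take two single blocks from different epochs, and let $x$ be the chart that started the later one. When $x$ arrived, the earlier block was available and had its present form. So $x$ could not be added at either of its ends. By Property~\ref{p:union}, the two blocks have the same type, and the end charts $u,u'$ of the earlier block (possibly equal) can be named so that
$$
c(x)<s(u),\qquad c(u')<s(x).
$$
If the earlier block is light, then $s(u)\le c(u')$, so $x$ is heavy. This proves the first claim. For the blocks $y$ and $z$, in either order of arrival, one of the two inequalities reads $c(y)<s(z)$.
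\end{proof}

\begin{lemma}\label{l:blocks}
$N\le (n+e)/2+3n/k+6T$.
\end{lemma}
\begin{proof}
If there is no heavy single block at the end, all but at most $T$ blocks have at least two charts, and the claim holds. Otherwise, let $z$ be a final heavy single block with the smallest value of $s$, and put $\tau=s(z)$. The rules are symmetric under reflection, so we may assume that $z$ is falling. We will use Lemma~\ref{l:opt} to give the charts weights of total at most $n+e$, so that almost every block has weight at least 2.

Let $x^*$ be the last rising chart placed by rule 4 or 5, and let $E$ be its epoch. Call a block \emph{waiting} if it was single just before $x^*$ arrived. Among the waiting blocks that were heavy at that moment, if any, let $z^*$ be the one with the smallest value of $s$, and put $\sigma=s(z^*)$. If $x^*$ does not exist, then $E=0$ and no block is waiting. We discard:
\begin{itemize}
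\item the blocks that received a chart in the epoch of $z$, of $x^*$, or of $z^*$;
\item the blocks that were light and single at the end, or just before $x^*$ arrived;
\item the blocks containing a lane without a representative.
\end{itemize}
By Lemmas~\ref{l:lanes} and~\ref{l:single}, at most $5T+n/k$ blocks are discarded. By Lemma~\ref{l:single}, every remaining block that is single at the end is a chart of $H$. In every other remaining block $B$, we select two different charts.

\emph{The first chart} is a falling chart $w$ with $c(w)<\tau$. If $B$ was started before the epoch of $z$, it was available when $z$ arrived, but $z$ could not be added on its left. By Property~\ref{p:union}, its leftmost chart at that moment can be taken as $w$. If $B$ was started after the epoch of $z$, the chart that started it could not be added on the right of the available block $z$. This chart can be taken as $w$.

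\emph{The second chart}, called the \emph{delegate} of $B$, is a representative of one of three kinds:
\begin{itemize}
\item[(a)] a rising chart from an epoch before $E$;
\item[(b)] a falling chart from an epoch after $E$;
\item[(c)] a falling chart with $c<\sigma\le s$.
\end{itemize}
If $B$ has a rising lane from an epoch before $E$, take its representative. Otherwise, all rising lanes of $B$ come from epochs after $E$, and so were opened by rule 3. The two oldest lanes of $B$ are then falling. Choose one of them that does not contain $w$, and take its representative. If this lane comes from an epoch after $E$, we have kind (b). If it comes from an epoch before $E$, then $B$ was available and contained only falling charts when $x^*$ arrived. Rule 3 did not apply to $x^*$, so $B$ is a waiting block. Since $B$ was not discarded, Lemma~\ref{l:single} gives kind (c).

Now form the set $Z$ of Lemma~\ref{l:opt}, choosing from each 2-union a chart that is not a delegate whenever possible. A delegate can lie in $Z$ for only two reasons.

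First, it may cross $\tau$. Each light class has at most one such chart, so there are at most $4k$ per epoch.

Second, it may have been chosen from a 2-union of two delegates, a falling chart $x$ and a rising chart $y$. Here $y$ is of kind (a). If $x$ is of kind (b), then $x$ arrived in a later epoch than its partner $y$, and yet rule 1 did not apply. So $y$ has $k$ assigned charts, and there are at most $n/k$ such $y$. If $x$ is of kind (c), then
$$
s(y)\le c(x)<\sigma\le s(x)\le c(y).
$$
So $y$ is a rising representative crossing $\sigma$, and there are at most $2k$ such $y$ per epoch.

Altogether, $Z$ contains at most $6k(n/T+1)+n/k\le 2n/k+T$ delegates. Discard their blocks as well. In total, at most $3n/k+6T$ blocks have been discarded.

Give weight 2 to the charts of $H$, weight 0 to the charts of $Z$, and weight 1 to all other falling and rising charts. The sets $H$ and $Z$ are disjoint, and by Lemma~\ref{l:opt} the total weight is
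$$
n-d+|H|-|Z|\le n+e.
$$
Every remaining single block has weight 2. Every other remaining block contains two charts outside $Z$: its delegate and the chart $w$, for which $c(w)<\tau$. Hence at most $(n+e)/2$ blocks remain.
\end{proof}

\begin{theorem}\label{t:U}
For every integer $k\ge3$, the deterministic online algorithm $U_k$ packs any sequence of big charts with length
$$
L\le\left(\frac32+\frac6k\right)\OPT+6k^{3k+6}.
$$
For fixed $k$, it uses $O(n^2)$ operations.
\end{theorem}
\begin{proof}
By (\ref{eq:len}) and Lemma~\ref{l:blocks},
$$
L\le (n+d)+(n+e)/2+6n/k+6T.
$$
By (\ref{eq:opt}), each of $n+d$, $n+e$, and $n$ is at most $\OPT$. A chart is placed after one scan of the representatives, lanes, and rows. For fixed $k$, the work at the end of an epoch is constant.
\end{proof}

Theorems~\ref{t:det} and~\ref{t:U} give our main result.

\begin{corollary}
For big charts, the optimal deterministic online ratio for the length is exactly $3/2$. The same holds for big non-increasing charts.
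\end{corollary}

\section{Algorithm $F$}
We now turn to the makespan. For big charts, $\OPT\ge n$, so the positions $1,3,5,\ldots$ give the ratio 2. By Theorem~\ref{t:det}, no deterministic online algorithm has a better ratio. We show that the optimal ratio remains 2 for arbitrary charts. As in the offline algorithm of \cite{First}, we pack the non-increasing charts and the other charts in opposite directions.

The algorithm $F$ splits the charts into four groups, according to whether they are big and whether they are non-increasing. It divides the strip, from its origin, into consecutive segments, where segment $j$ has $j+2$ cells. A segment serves one group, and each group has at most one open segment.

A non-increasing chart takes the first feasible position in the open segment of its group that is not to the left of the position of the previous chart of this group. Both bars must lie in the segment. If there is no such position, the segment is \emph{finished}. In this case, or if the group has no segment yet, the chart takes the first position of the next unused segment. The two other groups use the reflected rule and fill their segments from right to left.

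\begin{lemma}\label{l:area}
If segment $j$ is finished, its total load exceeds $j/2$.
\end{lemma}
\begin{proof}
By symmetry, let its charts be non-increasing. Number its cells $1,\ldots,j+2$, so that its positions are $1,\ldots,j+1$.

Suppose that the charts are not big. If the latest chart is at position $p$, then cell $p+1$ contains only second bars of charts at $p$, and the later cells are empty. So the loads do not increase from cell $p$ on. If the next chart does not fit at a position $q\ge p$, one of the cells $q,q+1$ has load above 1/2, and therefore cell $q$ does. Every position of a finished segment has been rejected in this way, which proves the claim.

Suppose that the charts are big. The first one is at position 1, successive positions differ by 1 or 2, and the last position $p$ is at least $j$. Every cell with a first bar has load above 1/2. If a position $q<p$ was skipped, then the second bar in cell $q$ and the first bar in cell $q+1$ have total height above 1. Thus the cells $1,\ldots,p$ split into individual cells of load above 1/2 and pairs of total load above 1.
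\end{proof}

\begin{theorem}\label{t:F}
The deterministic online algorithm $F$ packs any sequence of charts with
$$
L\le C\le 2\cdot\OPT+12\sqrt{\OPT}+42.
$$
\end{theorem}
\begin{proof}
Suppose that $J$ segments are used. At most four of them are open, and the total height of all bars is at most $\OPT$. By Lemma~\ref{l:area},
$$
J(J+1)/2\le 2\cdot\OPT+4J.
$$
Hence $J\le 2\sqrt{\OPT}+7$, and $C\le J(J+1)/2+2J\le 2\cdot\OPT+6J$.
\end{proof}

So $F$ has ratio $2+\varepsilon$ for every $\varepsilon>0$, and Theorem~\ref{t:det} gives the matching lower bound.

\begin{corollary}
The optimal deterministic online ratio for the makespan is exactly $2$ for arbitrary charts, for big charts, and for big non-increasing charts.
\end{corollary}

\section{Conclusion}
We studied the online packing of two-bar charts. For big charts, the ratio 3/2 obtained offline in \cite{Big} is exactly the optimal asymptotic ratio of deterministic online algorithms for the length. For the makespan, the optimal deterministic ratio is 2, whether or not the charts are big.

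The other entries of Table~\ref{tab} remain open. In particular, we do not know whether randomization gives a ratio below 3/2 for the length of a packing of big charts. The additive constant of $U_k$ grows very quickly with $k$, and it would be interesting to decide whether the length $3/2\cdot\OPT+O(1)$ can be guaranteed online for big charts.

\end{document}
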